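# The price of keeping every true positive: tight bounds for representative rulesets

Claude

*Autonomous unpublished manuscript*

## Abstract

A large collection of association rules is often summarized by a small ruleset that predicts the same consequent. We determine how small such a summary can be if it must keep every true positive, when the rules have length at most $w$ and the transactions are uniformly distributed. Equivalently, we determine how well a DNF of width $w$ can be sparsified from above.

For all large $w$ and all $0<\varepsilon\le 1/2$, the worst-case number of rules needed for a fraction $\varepsilon$ of false positives is $(w\log(1/\varepsilon))^{\Theta(w)}$. The upper bound is due to Gopalan, Meka and Reingold, and we prove the matching lower bound. For an absolute constant $c>0$, we construct a collection that applies to at most a $w^{-c}$ fraction of the transactions. Yet every set of at most $w^{cw}$ rules that keeps its true positives applies to at least a $1-w^{-c}$ fraction. This holds even if the summary may use new rules, of any length, with negated items.

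## 1 Introduction

Algorithms that mine association rules [1] tend to report far more rules than an analyst can read. Davis, Schwarz and Terzi [3] proposed to keep a few representatives and to judge them by the true and false positives they produce. They bound the false positives and maximize the true positives. The earlier RuleCover method [12] instead insists on keeping all the true positives. In one experiment of [3], 8 rules out of 8615 keep over 98% of the true positives. This raises two questions. How much reduction is always possible, and what do the last few true positives cost?

As an example, take three rules with consequent {liver damage} and left-hand sides {acetaminophen, beer}, {acetaminophen, wine} and {acetaminophen, spirits}. We can drop a rule, and lose some true positives. Or we can replace all three by {acetaminophen} → {liver damage}, and gain some false positives. The second option is the one we need if no patient at risk may be missed.

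For uniformly distributed transactions the first option is well understood. If the rules have length at most $w$, then $2^{O(w)}$ of them keep almost all the true positives [10, 11]. For the second option, the best bound at constant error is $w^{O(w)}$ [7]. Lovett, Solomon and Zhang [9] conjectured that it too can be lowered to $2^{O(w)}$.

**1.1 The problem** Given a collection $\mathcal R$ of rules of length at most $w$, we ask for the smallest ruleset that applies wherever $\mathcal R$ does and rarely applies elsewhere. We show that in the worst case the bound of [7] is optimal, up to the constant in the exponent. Moreover, the failure below that size can be almost total. A collection that applies to almost no transactions may only have small summaries that apply to almost all of them.

**1.2 Roadmap** Section 2 fixes the notation and Section 3 states the problem and our results. The hard collection is built in Section 4 and analyzed in Section 5. Section 6 discusses earlier work and Section 7 concludes.

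## 2 Preliminaries

A *transaction* is a 0–1 vector $z$ indexed by a finite set of items. The database $T$ contains every such vector once, and $\mu$ is the uniform distribution on $T$. We fix one consequent $Y$, which is not among these items, and identify a rule with its left-hand side.

**DEFINITION 2.1.** *A* rule *is a conjunction of items. A* generalized rule *is a conjunction of literals, that is, of items and negated items. Its* length *is its number of literals, and it* applies *to the transactions that satisfy it.*

**Rule aggregation:** We use the 1-RULE aggregation function of [3]. For a ruleset $S$ we write $S(z)=1$ if some rule of $S$ applies to $z$, and $S(z)=0$ otherwise. Thus $S$ is a DNF. The input collection $\mathcal R$ is exact, meaning that $Y$ accompanies $z$ precisely when $\mathcal R(z)=1$.

**DEFINITION 2.2.** *A ruleset $S$* covers *$\mathcal R$ if $S(z)\ge\mathcal R(z)$ for all $z$. Its* false positives *are the transactions with $S(z)=1$ and $\mathcal R(z)=0$.*

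**EXAMPLE 2.1.** The rule {acetaminophen} covers the three rules of the introduction. Its false positives make up $1/16$ of the database.

We write $\log$ for the logarithm to base 2. The two known bounds are the following, for $w\ge2$ and $0<\varepsilon\le1/2$.

**PROPOSITION 2.1** ([7, Theorem 1.1]). *Every collection of generalized rules of length at most $w$ is covered by $(w\log(1/\varepsilon))^{O(w)}$ such rules with at most $\varepsilon|T|$ false positives.*

**PROPOSITION 2.2** ([10, Theorem 1.1]). *Every collection $\mathcal R$ of generalized rules of length at most $w$ has a subset $S$ of size $(2+\frac1w\log\frac1\varepsilon)^{O(w)}$ with $\mu(S\ne\mathcal R)\le\varepsilon$.*

## 3 Problem definition and results

**PROBLEM 3.1.** [LOSSLESS RULE SELECTION] *Given a collection $\mathcal R$ and a number $\varepsilon$, find a smallest set of generalized rules that covers $\mathcal R$ and has at most $\varepsilon|T|$ false positives.*

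Let $s(w,\varepsilon)$ be the largest value of this optimum over all collections of rules of length at most $w$, on any number of items. The solution may use arbitrary generalized rules. Lower bounds therefore also apply to selection from any mined collection, as in [3].

**THEOREM 3.1.** *There is a constant $c>0$ such that for every sufficiently large $w$ there is a collection $\mathcal R$ of rules of length at most $w$ with the following properties.*

1. *$\mu(\mathcal R=1)\le w^{-c}$.*
2. *Every set $S$ of at most $w^{cw}$ generalized rules, of any lengths, that covers $\mathcal R$ has $\mu(S=1)\ge1-w^{-c}$.*

The proof occupies Sections 4 and 5. We first draw the consequences.

**COROLLARY 3.1.** *For all sufficiently large $w$ and all $0<\varepsilon\le1/2$,*
$$s(w,\varepsilon)=(w\log(1/\varepsilon))^{\Theta(w)} .$$
*The same holds if the selected rules must have length at most $w$.*

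*Proof.* The upper bound is Proposition 2.1. Put $x=\log(1/\varepsilon)$. If $x<w^3$, Theorem 3.1 gives $s(w,\varepsilon)\ge w^{cw}\ge(wx)^{cw/4}$.

If $x\ge w^3$, we use the threshold example of [10]. Take all rules of length $w$ on $p=\lceil x\rceil-1$ items. Since $\varepsilon<2^{-p}$, no false positive is allowed. A generalized rule that applies to two transactions with exactly $w$ items also applies to their intersection, which is a false positive. Hence at least $\binom pw\ge(p/w)^w\ge(wx)^{w/3}$ rules are needed. ∎

**COROLLARY 3.2.** *For the collection of Theorem 3.1, some $2^{O(w)}$ of its rules keep a $1-2^{-w}$ fraction of the true positives and have no false positives. Every set of at most $w^{cw}$ generalized rules that keeps all the true positives has at least $(1-2w^{-c})|T|$ false positives.*

*Proof.* The collection is nonempty, so $\mu(\mathcal R=1)\ge2^{-w}$. Proposition 2.2 with $\varepsilon=2^{-2w}$ gives the first claim. The second is immediate from the theorem. ∎

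## 4 Construction of a hard collection

We give each transaction a score, and our rules will apply only when the score exceeds a threshold $\theta$. Such transactions will be much rarer than those of score exactly $\theta$.

Some items label the edges of $t$ large trees. The important rules have two parts. The first is a short certificate that, unless the score exceeds $\theta$, some tree is cut by absent items. It does not say which tree or which cut. The second part lists a root-to-leaf path of present items in every tree. A small summary cannot afford to name most of these paths, so a cut can be placed where its rule does not notice.

**Parameters:** Let $C$ be a large constant, fixed in Section 4.2. Let $n$ be the largest multiple of 8 with $n^C\le w$, and put
$$t=\lfloor w/(3n)\rfloor,\qquad \lambda=n^4,\qquad L=n^{50},\qquad \Omega=\mathrm{GF}(2^{n^3}).$$
Throughout, $w$ is sufficiently large, so $n^{C-2}\le t\le n^C$. A quantity is *polynomial* if it is at most $n^{O(1)}$ with an exponent independent of $C$. A probability is *negligible* if it is exponentially small in $n$.

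### 4.1 Trees and a circuit

Take $t$ disjoint rooted trees. In each, every node of depth less than $n$ has $n$ children. From each of the $n^n$ nodes of depth $n$ hangs a path of $n$ further edges, called a *tail*. A *full path* runs from the root to the end of a tail and has $2n$ edges. A *cut* is a set of edges of one tree that meets all its full paths.

We name an edge by its tree, its branching choices and its depth. This takes at most $n^2$ bits, so we regard edges as distinct elements of $\Omega$. A *key* is a polynomial $\kappa$ over $\Omega$ of degree less than $n^6$, and $\kappa(e)$ is the *address* of edge $e$. For a uniform key, any $n^6$ addresses are independent and uniform.

Let $\Phi$ be a Boolean circuit with three kinds of inputs:

- *public inputs*, which encode a key $\kappa$ and a set $I\subseteq[L]$;
- *address inputs*, which encode $y_1,\dots,y_L\in\Omega$;
- *secret inputs*, which encode a set $I'$ and an edge $e_i$ for each $i\in I'$.

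It accepts if and only if $I'\subseteq I$, the edges $e_i$ form a cut, and $y_i=\kappa(e_i)$ for all $i\in I'$.

To recognize a cut, check that the edges lie in one tree, discard repeated edges and edges lying below others, and check that the numbers of leaves below the rest add up to $n^n$. So $\Phi$ can be taken to have a polynomial number $|\Phi|$ of gates, counting input gates, each of fan-in and fan-out at most 2. Put $k=\lceil16\ln(n^2|\Phi|)\rceil$, and note that $2^k$ is polynomial.

### 4.2 The items

We describe a network of binary values, and then encode these values by items.

**Copies and ports:** Every gate has $k$ *groups*, each consisting of $n\lambda2^{2k+1}$ *copies*. A copy has binary *ports*: one input port for each incoming wire, $k$ output ports for each outgoing wire, and one *terminal*.

A copy is *proper* if all its output ports equal its terminal, and the terminal equals the gate's function of the input ports. For an input gate the second condition is dropped. A copy has at most 4 proper port assignments, and a uniform assignment is proper with probability at least $2^{-2k-1}$.

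**Slots:** There are $L$ *slots*. Slot $i$ has $n^3$ *address ports*, which spell an element $y_i\in\Omega$. There is one item $X[x]$ for every $x\in\Omega$, and these items form the *pool*. Slot $i$ is *on* if $X[y_i]=1$, and *off* otherwise.

**Bits:** Every port has a private bit, its *pad*. Certain pairs of ports share a bit, called a *link*.

- For each wire $u\to v$ and each $j\in[k]$, the $j$-th output port for this wire in every copy of $u$ is linked to the input port for this wire in every copy in group $j$ of $v$.
- Each address port is linked to the terminal of every copy of the corresponding address input gate.

The value of a port is the XOR of its pad and its links. Each bit affects at most two ports. For fixed links, pad values and port values are in bijection. So if the bits are uniform, the ports and links are independent and uniform. The number $B$ of bits is polynomial.

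**Gadgets:** A *tribe* is a set of $n$ new items, and it is *satisfied* if all of them are present. A *rail* is a list of disjoint tribes. It is *on* if one of them is satisfied, and *off* otherwise. We choose the number of tribes so that a rail is off with probability $q\in[\frac1{2nB},\frac1{nB}]$. A *pair* consists of a rail numbered 0 and a rail numbered 1, and is *full* if both are on.

Each bit is encoded by its own *gadget*, made of $\lceil n\lambda^3/q\rceil$ pairs and one extra item. A gadget is *good* if it has a non-full pair, and the first such pair has exactly one rail on. The number of that rail is then the value of the bit. If the gadget is not good, the value is the extra item. By symmetry, the value is uniform and independent of the set of full pairs and of goodness.

The pool and the gadgets together form a *block* of items. The number of rails is polynomial. We fix $C$ so large that
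$$n\cdot(\text{number of rails})+L\le t. \tag{4.1}$$

### 4.3 The score and the rules

The score of a transaction on one block is
$$\sigma=3\cdot\#\{\text{full pairs}\}+\#\{\text{improper copies}\}+\#\{\text{slots that are on}\}.$$
A transaction is *regular* if all gadgets are good, every group contains a proper copy, the $y_i$ are distinct, and at least $n^{45}$ slots are off.

**LEMMA 4.1.** *There is an integer $\theta$ such that the set $\mathcal N$ of regular transactions of score $\theta$ is nonempty and $\mu(\sigma>\theta)\le 2\mu(\mathcal N)/(\lambda-1)$.*

*Proof.* Reweight $\mu$ in proportion to $\lambda^\sigma$. Under $\mu$, the following three things are independent: the full pairs and goodness of the gadgets, the ports of the copies, and the slots together with the pool. The weight factors accordingly, so we treat them separately.

After reweighting, the pairs are independent. Each is non-full with probability at least $q/\lambda^3$. A non-full pair has both rails off with probability $q/(2-q)\le q$. So some gadget is not good with probability at most $B(e^{-n}+q)=o(1)$.

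The copies are independently proper, each with probability at least $2^{-2k-1}/\lambda$. So a given group has no proper copy with probability at most $e^{-n}$.

For the slots, put $a=(1+\lambda)/2$. Exposing them one at a time shows that their total weight is at most $(a+\lambda L/|\Omega|)^L=(1+o(1))a^L$. Outcomes with distinct addresses contribute $(1-o(1))a^L$. Given distinct addresses, the slots are independently off with probability $1/(1+\lambda)$. Hence at least $n^{45}$ are off with probability $1-o(1)$.

So the regular transactions carry at least half of the weight, and
$$\sum_{\theta\ge0}\lambda^\theta\mu(\sigma>\theta)\le\frac{\mathbb E_\mu\lambda^\sigma}{\lambda-1}\le\frac2{\lambda-1}\sum_{\theta\ge0}\lambda^\theta\mu(\text{regular},\ \sigma=\theta).$$
Some $\theta$ with a nonzero term on the right satisfies the claim. ∎

**DEFINITION 4.1.** *Let $\mathcal R_0$ consist of all rules of length at most $w$, on one block, that apply only to transactions with $\sigma>\theta$.*

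Let $\pi$ be the uniform distribution on $\mathcal N$. The next section proves the following.

**PROPOSITION 4.1.** *If a set $S$ of at most $n^{nt/4}$ generalized rules covers $\mathcal R_0$, then $\pi(S=0)<3/n$.*

*Proof of Theorem 3.1.* Take $\lceil n^2/\mu(\mathcal N)\rceil$ disjoint blocks, and let $\mathcal R$ be the union of their collections $\mathcal R_0$. By Lemma 4.1,
$$\mu(\mathcal R=1)\le \frac{2(n^2+1)}{n^4-1}=\frac{2}{n^2-1}.$$

Let $S$ cover $\mathcal R$, with $|S|\le n^{nt/4}$. Fixing all items outside one block turns $S$ into a ruleset that covers $\mathcal R_0$ on that block. Let $Q$ count the blocks that lie in $\mathcal N$. Proposition 4.1 gives $\mathbb E[Q\cdot\mathbf 1_{S=0}]\le(3/n)\,\mathbb EQ$. Since $Q$ is binomial with mean at least $n^2$,
$$\mu(S=0)\le\frac{\mathbb E[Q\cdot\mathbf 1_{S=0}]+\mathbb E|Q-\mathbb EQ|}{\mathbb EQ}\le\frac4n .$$
Finally $n\ge w^{1/C}/2$ and $nt\ge w/4$, so the theorem holds with $c=1/(17C)$. ∎

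## 5 Analysis

We will find a transaction $z^+$ to which $\mathcal R_0$ applies, and take a rule of $S$ that applies to it. If $\pi(S=0)\ge3/n$, we show that this rule also applies to a transaction with $S=0$, which is absurd.

### 5.1 Finding cuts in a dense set

In this subsection we fix a set $I$ of at least $n^{45}$ slots and a set $\mathcal Y\subseteq\Omega^I$ of density at least $1/n$. Put $M=3n^4$, $\beta=n^{-32}$ and $J=n/8$.

**DEFINITION 5.1.** *A set $U\subseteq\Omega$ with $|U|\le M$ is* stable *if its elements can be placed in distinct slots of $I$ so that $\mathcal Y$ has density at least $\frac1n(1-1/M)^{|U|}$ among the completions of this placement. A set of edges is stable if its set of addresses is.*

The empty set is stable, and the density in the definition is always at least $1/(4n)$.

**LEMMA 5.1.** *If $U$ is stable and $|U|<M$, then $U\cup\{x\}$ is stable for all but a $\beta$ fraction of the $x\in\Omega$.*

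*Proof.* Condition on the placement of $U$, and let $\rho\ge1/(4n)$ be the density of $\mathcal Y$. For an unused slot $i$, let $\rho_i(x)$ be the density given also $y_i=x$. The functions $\rho_i(y_i)-\rho$ are projections of $\mathbf 1_{\mathcal Y}$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}\rho_i\le\rho$, and some slot has $\operatorname{Var}\rho_i\le\rho/(|I|-M)$. By Chebyshev's inequality,
$$\Pr_x[\rho_i(x)<(1-1/M)\rho]\le\frac{4nM^2}{|I|-M}\le\beta .\qquad∎$$

Call a set $P$ of edges of one tree *admissible* if $|P|\le n^{3/2}$ and $P$ contains at most $3n/4$ edges of each tail.

**LEMMA 5.2.** *Except with negligible probability over a uniform key, the following holds in every tree: for every admissible $P$, the tree has a stable cut disjoint from $P$.*

*Proof.* Since $t\le n^C$, it suffices to treat one tree. Each experiment below looks up at most $n^6$ addresses. Every new address is therefore uniform given the earlier ones.

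**Step 1: Several tails at once.** We claim that, except with negligible probability, the following holds. Given $j\le J$ tails and a list of $2J$ edges in each, one can pick an edge from each list so as to form a stable set.

Consider a counterexample with $j$ least. For each of its tails $\tau$, the other $j-1$ lists have a stable selection $E_\tau$. Moreover, $E_\tau\cup\{e\}$ is unstable for every $e$ in the list of $\tau$. There are at most $(n^n2^nn^j)^j\le n^{3nj}$ choices for the tails, the lists and the sets $E_\tau$.

Fix one choice, and expose the addresses of the edges in the sets $E_\tau$. At least $J$ edges of each list remain unexposed. By Lemma 5.1, the choice has the stated properties with probability at most $\beta^{jJ}=n^{-4nj}$. Summing over the choices and over $j$ proves the claim.

**Step 2: Sweeps.** A *sweep* starts from an admissible $P$ and a stable set $E_0$ of at most $J$ tail edges. It sets $E=E_0$ and searches the tree depth first from the root, never entering a tail that meets $E_0$. At an edge $e$ it acts as follows.

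- If $e\in P$, it continues below $e$.
- If $e\notin P$ and $E\cup\{e\}$ is stable, it *accepts* $e$: it adds $e$ to $E$ and skips everything below $e$.
- Otherwise it *rejects* $e$ and continues below $e$.

The sweep halts and *fails* if it gets past the last edge of a tail. It halts and *overflows* at its $n^3$-th rejection. It visits at most $n(1+n^{3/2}+n^3)\le2n^4$ edges, so $|E|<M$ throughout. If it neither fails nor overflows, the final $E$ is a stable cut. This cut avoids $P$ if $E_0$ does.

For fixed $P$ and $E_0$, Lemma 5.1 bounds the probability of overflow by $(2n^4\beta)^{n^3}\le 2^{-n^3}$. A tree has at most $n^{n+2}$ edges, so there are $2^{O(n^{5/2}\log n)}$ pairs $(P,E_0)$. Hence, except with negligible probability, no sweep overflows.

**Step 3: Repeated failures.** Suppose that the conclusions of Steps 1 and 2 hold, but no stable cut avoids some admissible $P$. We run $J$ sweeps. Let $\tau_1,\dots,\tau_{i-1}$ be the tails at which the first $i-1$ sweeps failed. Sweep $i$ starts from a stable set containing one edge outside $P$ from each of them, which exists by Step 1. It must fail, and it does so at a new tail $\tau_i$.

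The tail $\tau_i$ has at least $2J$ edges outside $P$, and sweep $i$ rejects them all. None of them lies in the first $i$ starting sets, and each earlier sweep accepted at most one of them. So at least $J$ of them were rejected when their address was first looked up. In total there are at least $J^2$ rejections at a first lookup, among at most $n^5$ visited edges.

Record which visited edges, in order of first visit, belong to $P$. Record also the position of each starting edge within its tail. There are at most $(n^5+1)^{n^{3/2}}n^{J^2}$ records. From a fixed record we can replay the sweeps without knowing $P$, abandoning the replay if a starting set is unstable or a sweep does not fail.

In a replay, each first lookup causes a rejection with conditional probability at most $\beta$. The situation of this step therefore has probability at most
$$(n^5+1)^{n^{3/2}}\,n^{J^2}\,(n^5\beta)^{J^2},$$
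which is negligible. ∎

### 5.2 The transactions that $S$ rejects

From now on, $S$ is as in Proposition 4.1, and we assume for a contradiction that $\pi(S=0)\ge3/n$.

**Sampling from $\pi$:** Membership in $\mathcal N$ depends only on which pairs are full, which gadgets are good, which copies are proper, which slots are on, and whether the addresses are distinct. We can therefore sample in two stages. The first stage draws a *frame*, which consists of the following.

- With their joint law under $\pi$: the full pairs, the improper copies and their port values, the set $I$ of off slots, and the addresses of the on slots.
- An independent uniform assignment $X^\circ$ to the pool.
- For each gadget, an assignment $\omega_*$ to its items. It is uniform subject to having the given full pairs and having both rails of the first non-full pair off.
- For each gadget, an independent set $H$ of tribe indices. Each index is included independently with probability $2^{-n}$, conditioned on $H\ne\emptyset$.

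For $b\in\{0,1\}$, obtain $\omega_b$ from $\omega_*$ by satisfying the tribes indexed by $H$ in rail $b$ of the first non-full pair. Then $\omega_b$ is a uniform good assignment with the given full pairs and value $b$.

The second stage draws independent uniform *coordinates*. They are the links, a proper port assignment for each proper copy, and $y=(y_i)_{i\in I}$. Together with the frame, they determine all the bits. We form a transaction by using $\omega_b$ for each bit of value $b$. Its pool is $X^\circ$, overwritten with 1 at the addresses of the on slots and with 0 at the $y_i$ for $i\in I$.

Conditioned on all $L$ addresses being distinct, this transaction has law $\pi$. The condition fails with negligible probability. Let $Z$ be the set of coordinate assignments that give distinct addresses and a transaction with $S=0$. Averaged over the frame, the density of $Z$ is at least $3/n-n^{-2}$.

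**Choosing copies:** The first proper copy in a group is its *candidate*. We go through the gates in topological order. For gate $v$ we pick $j(v)\in[k]$ uniformly, and call the candidate of group $j(v)$ the *chosen copy* of $v$.

For $j\in[k]$, the *bundle* $(v,j)$ consists of the port assignment of the $j$-th candidate of $v$, together with the links from its input ports to the chosen copies of the predecessors of $v$. The bundles of $v$ depend only on earlier choices. They take at most 16 values each, and distinct bundles are disjoint.

We call the bundles $(v,j(v))$ *chosen* and the others *spare*. Coordinates in no bundle are *residual*. Let $Z^*$ be the set of residual assignments such that *every* assignment to the chosen bundles extends, by *some* assignment to the spare bundles, to a point of $Z$.

**LEMMA 5.3.** *The expected density of $Z^*$ is at least $2/n$.*

*Proof.* Let $A$ be a subset of a product of $k$ sets, each of size at most 16. Suppose that exactly $i$ of its $k$ projections are not onto. By convexity, its density is at most
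$$(15/16)^i\le1-i/k+(15/16)^k .$$
So a uniformly chosen projection is onto with probability at least the density of $A$ minus $e^{-k/16}$.

Start from $Z$ and eliminate the bundles gate by gate. At gate $v$, keep those assignments to the remaining coordinates whose section projects onto the bundle $(v,j(v))$. The current set does not depend on $j(v)$. So the expected density falls by at most $e^{-k/16}$ at each gate, and by at most $n^{-2}$ in all.

The final set is defined by alternating quantifiers, universal over chosen bundles and existential over spare ones. Moving all universal quantifiers to the front only weakens the condition. Hence the final set is contained in $Z^*$. ∎

**Tied and shown ports:** For each wire $u\to v$, we *tie* the input port of the chosen copy of $v$ to the $j(v)$-th output port, for this wire, of the chosen copy of $u$. We also tie each address port of a slot in $I$ to the terminal of the chosen copy of its input gate. Each tied pair shares a link.

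The link of a wire tie lies in a chosen bundle. The link of an address tie is residual, and we replace it, as a coordinate, by its *offset*: the XOR of the link and the address port. This change preserves the uniform measure. Draw all residual coordinates other than $y$ uniformly, call the result $\xi$, and put
$$\mathcal Y=\{y\in\Omega^I:(\xi,y)\in Z^*\}.$$
By Lemma 5.3,
$$\Pr[\mathcal Y\text{ has density at least }1/n]\ge1/n. \tag{5.1}$$

Now draw an independent uniform key $\kappa$. The following ports are *shown*, each with a prescribed value:

- the ports of the improper copies and of the on slots, with their values in the frame;
- the terminals of the chosen copies of the public inputs, which spell $(\kappa,I)$;
- the terminal of the chosen copy of the output gate, with value 1.

A bit is *sealed* if it is the link of a tie, a link in a spare bundle, or the pad of a port that is neither tied nor shown. All other bits are *open*. A link in a spare bundle touches no tied or shown port. So a shown port has no sealed bit, and the only sealed bit of a tied port is the link of its tie.

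We give values to the open bits. The open links take their values from $\xi$. Each open pad is set so that the XOR of the open bits of its port equals:

- the prescribed value, at a shown port;
- 0, at both ends of a wire tie;
- the offset, at both ends of an address tie.

**LEMMA 5.4.** *Let $y\in\mathcal Y$. Suppose that $\Phi$ accepts some input with public part $(\kappa,I)$ and with addresses $y$ on $I$. Then some point of $Z$ has these addresses and gives every open bit the value just defined.*

*Proof.* In the chosen bundles, give the ports their values in the accepting computation, and give each link the value of its wire. Since $(\xi,y)\in Z^*$, this extends to a point of $Z$. Its open links agree with $\xi$.

The shown ports have their prescribed values. At a tied port, the XOR of the port and the link of the tie is 0 for a wire tie, and is the offset for an address tie. So the open pads agree as well. ∎

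### 5.3 A hard transaction

The key is injective on the edges, and avoids the addresses of the on slots, except with negligible probability. When it does, we label each edge $e$ by the item $X[\kappa(e)]$.

Except with negligible probability, every tree then has a full path whose items are all present in $X^\circ$. Indeed, at each branching level the number of present partial paths grows by a factor of at least $n/4$, except with probability $e^{-n/8}$. Each of the resulting $(n/4)^n$ or more tails is present independently with probability $2^{-n}$.

If one of these events fails, we abandon the experiment. Otherwise we order the full paths of each tree uniformly at random, and call the first present one *planted*. A tail is *heavy* if more than $3n/4$ of its items are present. A uniform tail is heavy with probability at most $e^{-n/8}$.

We now define $z^+$. An open bit of value $b$ uses $\omega_b$, and a sealed bit uses $\omega_*$. The pool is $X^\circ$, with two changes. The addresses of the on slots are set to 1. Every heavy tail that is not on a planted path is resampled, uniformly among the assignments that are not heavy.

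**LEMMA 5.5.** *$\mathcal R_0(z^+)=1$.*

*Proof.* Let $A$ be the rule made of the following items of $z^+$:

- one satisfied tribe from each rail of each full pair;
- for each open bit, one satisfied tribe from the rail that gives its value;
- the pool items at the addresses of the on slots;
- the items of the $t$ planted paths.

By (4.1), its length is at most $t+2nt\le w$. Let $A$ apply to $z$, and suppose that $\sigma(z)\le\theta$.

Let $d$ be the number of gadgets that have more full pairs in $z$ than in the frame. Every open bit outside these gadgets has the same value in $z$ as in $z^+$. Each bit affects at most two ports. So at most $2d$ of the improper copies and on slots of the frame lose their status, and $\sigma(z)\ge\theta+3d-2d$. Hence $d=0$.

It follows that $z$ has all the improper copies and on slots of the frame. Since $\sigma(z)\le\theta$, it has no others. In particular, the chosen copies are proper in $z$ and the slots of $I$ are off.

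The shown ports have their prescribed values in $z$. Tied ports are equal, because their common sealed link cancels. So the chosen copies carry an accepting computation of $\Phi$ with public part $(\kappa,I)$, whose addresses on $I$ are those of $z$. Thus all items of some cut are absent from $z$. But this cut meets a planted path, whose items are present. This contradiction shows that $A\in\mathcal R_0$. ∎

Since $S$ covers $\mathcal R_0$, some rule of $S$ applies to $z^+$. Let $r$ be the first one, in a fixed order. We say that $r$ *touches* a set of items if it has a literal on one of them. Put $W=tn^{4/3}$.

**LEMMA 5.6.** *Except with negligible probability:*

1. *$r$ has length at most $W$;*
2. *$r$ touches the planted tail in fewer than $t/2$ trees;*
3. *$r$ touches no resampled tail, and no tribe indexed by $H$ in the first non-full pair of a sealed bit.*

*Proof.* (1) Let $z^-$ be defined like $z^+$, but with the planted tails also resampled and with the addresses of the on slots left as in $X^\circ$. The two transactions differ in at most $2nt$ items.

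Condition on the key and on which rails are on in $z^-$. The items of $z^-$ then fall into independent parts: single items, tails, tribes of off rails, and on rails. In a part of the first three kinds, any $j$ literals hold with probability at most $(2/3)^j$. In an on rail the bound is $2\cdot2^{-j}$, and there are at most $t$ rails.

So a fixed rule of length $\ell>W$ applies to $z^+$ with probability at most
$$\binom{\ell}{2nt}\,2^t\,(2/3)^{\ell-2nt}\le(3/4)^\ell,$$
because $nt=o(W)$. The union bound $n^{nt/4}(3/4)^W$ is negligible.

(2) Given the key, the planted paths are independent. By the symmetry of the trees, each is uniform among $n^n$ paths. A fixed rule of length at most $W$ touches at least $t/2$ planted tails with probability at most $2^t(W/n^n)^{t/2}$. This remains negligible after multiplication by $n^{nt/4}$.

(3) The sets $H$ of the sealed bits are independent of $z^+$. Each contains a given index with probability at most $2^{1-n}$.

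For the tails, condition on the key, the orders, the planted paths, and all items of $z^+$ outside the tails. In $X^\circ$ the unplanted tails are then independent. Each is either uniform, or uniform subject to not being entirely present. So each is heavy with probability at most $e^{-n/8}$. Whether or not it was heavy, its content in $z^+$ is uniform among the assignments that are not heavy. Hence, under this conditioning, the set of resampled tails is independent of $z^+$.

A union bound over the at most $W$ literals of $r$ completes the proof. ∎

### 5.4 Proof of Proposition 4.1

The set $\mathcal Y$ is independent of the key. By (5.1), it has density at least $1/n$ with probability at least $1/n$. All the failure probabilities above are negligible. So we may fix an outcome in which $\mathcal Y$ has this density, the experiment is not abandoned, and the conclusions of Lemmas 5.2 and 5.6 hold.

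In more than $t/2$ trees, $r$ does not touch the planted tail. In one of them it has at most $2W/t\le n^{3/2}$ literals. Let $P$ be the set of edges of this tree whose items occur positively in $r$. The planted tail contains no edge of $P$, and no other tail is heavy in $z^+$. So $P$ is admissible.

By Lemma 5.2, some stable cut avoids $P$. Place its addresses in slots as in Definition 5.1. At least a $1/(4n)$ fraction of the completions lie in $\mathcal Y$. At most an $LW/|\Omega|$ fraction use an address whose item occurs positively in $r$. So there is a completion $y\in\mathcal Y$ that uses no such address.

The cut supplies secret inputs on which $\Phi$ accepts $(\kappa,I)$ and $y$. Lemma 5.4 now gives a transaction $z$ with $S(z)=0$ that has these addresses and the same open bits as $z^+$. It can differ from $z^+$ only in three places:

- tribes indexed by $H$ in the first non-full pair of a sealed bit;
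- resampled tails;
- the items $X[y_i]$ for $i\in I$, which are absent from $z$.

The rule $r$ touches nothing of the first two kinds, and it has no positive literal of the third kind. So $r$ applies to $z$, contradicting $S(z)=0$. ∎

## 6 Related work

Our measure of a summary comes from Davis, Schwarz and Terzi [3], and the requirement of full coverage from Toivonen et al. [12]. Those papers give selection algorithms and experiments, and [3] proves NP-hardness. Our bound concerns the existence of a small summary, so it holds however much computation is spent.

Closest to our result is the work on DNF sparsification. Gopalan, Meka and Reingold [7] obtained approximations from both sides with $(w\log(1/\varepsilon))^{O(w)}$ terms, and used them for pseudorandom generators and deterministic counting. Lovett and Zhang [11] removed the factor $w^{O(w)}$ for approximation from below. Lovett, Wu and Zhang [10] then found the optimal bound on that side. At constant error their lower bounds are $2^{\Omega(w)}$.

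For approximation from above, Lovett, Solomon and Zhang [9] conjectured the bound $(1/\varepsilon)^{O(w)}$ for general and for monotone DNFs (their Conjectures 1.4 and 1.5). They also stated a weaker monotone version with bound $((\log w)/\varepsilon)^{O(w)}$ (Conjecture 5.2). Theorem 3.1 rules out all three, along with every bound of the form $w^{o(w)}$ at constant error. The conjectures were aimed at the sunflower problem, where the desired bound was later proved by other means [2]. Our result shows that this progress has no counterpart for sparsification from above.

Several ideas in our proof have precedents.

- Proving a statement by opening part of a random string is the hidden-bits method of Feige, Lapidot and Shamir [5]. Here only present items can be exhibited, and the statement concerns the hidden data itself.
- The score concentrates all wrong conclusions on a rare set, as in Ebert's hat-guessing strategy [4].
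- Lemma 5.3 is a Sauer–Shelah type argument, close to the shattering lemma of Göös, Riazanov, Sofronova and Sokolov [6].
- Looking for a positive input that no available term separates from a dense set of negative inputs follows the top-down method of Håstad, Jukna and Pudlák [8].

## 7 Conclusions

For uniformly distributed transactions and rules of length at most $w$, we determined the worst-case size of a summary that loses no true positives, up to the constant in the exponent. Keeping all but a $2^{-w}$ fraction of the true positives takes $2^{O(w)}$ rules. Keeping all of them can take $w^{\Omega(w)}$ rules, even if almost every negative transaction may be flagged. This supports the choice made in [3] to bound the false positives and let some true positives go.

Our collection is an extremal example with a very large number of items, and we made no attempt to optimize $c$. It remains to find the best constant, and to identify conditions on real rule collections under which small lossless summaries exist.
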